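\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{definition}\newtheorem{assumption}{Assumption}[section]
\theoremstyle{plain}\newtheorem{theorem}[assumption]{Theorem}
\theoremstyle{definition}\newtheorem{example}[assumption]{Example}
\theoremstyle{definition}\newtheorem{remark}[assumption]{Remark}

\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\xdag}{x^\dagger}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A short dual proof of the variational inequality for
$\ell^1$-regularization without sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence rates for $\ell^1$-regularization with non-sparse solutions are
usually obtained from a variational inequality. Flemming, Hofmann and
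Veseli\'c proved such an inequality whenever finite sign patterns can be
suitably interpolated in the range of the adjoint operator. The known proofs
split the error into a head and a tail, derive two coupled estimates, and
combine them. We give a proof in which the error is not split and no auxiliary
estimate for it is needed. Two source elements are combined into one sequence
of supremum norm one, and pairing this sequence with the error is the
variational inequality, with the original constants. We also shorten the
analysis of the rate function and thereby remove one hypothesis of the theorem.
\end{abstract}

\noindent\textbf{MSC2020 subject classification:} 65J20, 47A52, 49N45

\section{Introduction}

Penalization with the $\ell^1$-norm is a standard way to stabilize linear
inverse problems whose solutions have few significant coefficients. Let $Y$ be
a real Banach space, let $A:\ell^1(\N)\to Y$ be bounded and linear, and let
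$\xdag\in\ell^1(\N)$ solve
\begin{equation}\label{eq:opeq}
Ax=y.
\end{equation}
Given data $y^\delta$ with $\|y-y^\delta\|_Y\le\delta$, one approximates
$\xdag$ by solutions $x_\alpha^\delta$ of
\begin{equation}\label{eq:l1}
\|Ax-y^\delta\|_Y^p+\alpha\|x\|_1\to\min,\qquad x\in\ell^1(\N),
\end{equation}
where $p\ge1$ and $\alpha>0$. The error analysis of this method rests on
variational inequalities
\begin{equation}\label{eq:vi}
\beta\|x-\xdag\|_1\le\|x\|_1-\|\xdag\|_1+\varphi(\|Ax-A\xdag\|_Y)
\quad\text{for all }x\in\ell^1(\N).
\end{equation}
Here $\beta\in(0,1]$, and $\varphi:[0,\infty)\to[0,\infty)$ is a concave
\emph{index function}, that is, $\varphi$ is concave, continuous, strictly
increasing and vanishes at zero. For suitable choices of $\alpha$, inequality
\eqref{eq:vi} leads to the rate
$\|x_\alpha^\delta-\xdag\|_1=\mathcal O(\varphi(\delta))$ as $\delta\to0$
(cf.~\cite{HofMat12}).

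For non-sparse $\xdag$, inequality \eqref{eq:vi} was established in
\cite{BurFleHof13} under the condition that all unit sequences lie in the range
of $A^\ast$, and in \cite{FleHeg15} under a weaker condition. Flemming, Hofmann
and Veseli\'c \cite[Theorem~2.2]{FHV16} covered both results by one assumption
on the interpolation of sign patterns. Their argument was taken up in
\cite{FleGer18}, where a variant of the assumption is verified for all
injective weak*-to-weak continuous operators. For matrices, the same kind of
condition and error bounds with the same constants had appeared in the work of
Juditsky and Nemirovski \cite{JudNem11}; see also
\cite[Theorem~4.20]{FouRau13}. All these proofs control the error on a finite
index set by one estimate and transfer this control to the whole error by a
second one.

Our aim is to prove \cite[Theorem~2.2]{FHV16} without either estimate. The idea
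is to use the assumption twice, for the signs of the error and for the signs of
$\xdag$. The two source elements combine into an approximate subgradient of the
$\ell^1$-norm at $\xdag$, whose subgradient inequality gives \eqref{eq:vi}.

Section~\ref{sc:main} contains the theorem and its complete proof. In
Section~\ref{sc:earlier} we compare this proof with the earlier ones.
Section~\ref{sc:example} shows by an example that the constant $\beta$ is
sharp, and Section~\ref{sc:outlook} gives a brief outlook.

\section{Variational inequality from two source elements}\label{sc:main}

We first fix some notation. Sequences are real and indexed by
$\N=\{1,2,\ldots\}$. The norms of $\ell^1(\N)$ and $\ell^\infty(\N)$ are
$\|\cdot\|_1$ and $\|\cdot\|_\infty$, and all dual pairings are written
$\la\cdot,\cdot\ra$. For $M\subseteq\N$ the projection $P_M$ keeps the
components with index in $M$ and sets the others to zero. We use signs without
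zeros,
$$[\sigma(z)]_k:=\begin{cases}1,&\text{if }z_k\ge0,\\-1,&\text{if }z_k<0,\end{cases}$$
so that $\la\sigma(z),z\ra=\|z\|_1$ and $\supp P_M\sigma(z)=M$ for all
$z\in\ell^1(\N)$.

The following condition is \cite[Assumption~2.1]{FHV16}.

\begin{assumption}\label{as:source}
For $n\in\N$ let $\M_n$ be a family of $n$-element subsets of $\N$ which
contains $\{1,\ldots,n\}$. There are constants $c\in[0,1)$ and $\gamma_n>0$
such that, whenever $M\in\M_n$ and $\xi\in\{-1,0,1\}^\N$ is supported in $M$,
some $\eta\in Y^\ast$ satisfies
\begin{itemize}
\item[(i)] $\|\eta\|_{Y^\ast}\le\gamma_n$,
\item[(ii)] $[A^\ast\eta]_k=\xi_k$ for $k\in\supp\xi$,
\item[(iii)] $|[A^\ast\eta]_k|\le c$ for $k\notin\supp\xi$.
\end{itemize}
We call such an $\eta$ a \emph{source element} for $\xi$.
\end{assumption}

\begin{theorem}\label{th:vi}
Under Assumption~\ref{as:source}, every $\xdag\in\ell^1(\N)$ satisfies
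\eqref{eq:vi} with $\beta=\frac{1-c}{1+c}$ and
\begin{equation}\label{eq:phi}
\varphi(t)=2\inf_{n\in\N}\left(\inf_{M\in\M_n}\|(I-P_M)\xdag\|_1
+\frac{\gamma_n}{1+c}\,t\right),
\end{equation}
and $\varphi$ is a concave index function.
\end{theorem}

\begin{remark}
In \cite[Theorem~2.2]{FHV16} it is required in addition that
$\gamma_k<\inf_{l>k}\gamma_l$ for some $k$, in order to make $\varphi$ strictly
increasing. This hypothesis turns out to be unnecessary.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:vi}]
Let $x\in\ell^1(\N)$, $h:=x-\xdag$, $n\in\N$ and $M\in\M_n$. Take source
elements $\eta$ for $P_M\sigma(h)$ and $\eta^\dagger$ for $P_M\sigma(\xdag)$,
and put
\begin{equation}\label{eq:v}
v:=A^\ast\eta^\dagger+\beta\bigl(\sigma(h)-A^\ast\eta\bigr).
\end{equation}
By (ii) and (iii),
\begin{equation}\label{eq:vk}
v_k=[\sigma(\xdag)]_k\quad\text{for }k\in M,\qquad
|v_k|\le c+\beta(1+c)=1\quad\text{for }k\notin M.
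\end{equation}
Pairing \eqref{eq:v} with $h$ and using \eqref{eq:vk} and (i), we get
\begin{align*}
\beta\|h\|_1
&=\la v,x\ra-\la v,\xdag\ra+\la\beta\eta-\eta^\dagger,Ah\ra\\
&\le\|x\|_1-\sum_{k\in M}|\xdag_k|+\sum_{k\notin M}|\xdag_k|
+(1+\beta)\gamma_n\|Ah\|_Y\\
&=\|x\|_1-\|\xdag\|_1
+2\Bigl(\|(I-P_M)\xdag\|_1+\frac{\gamma_n}{1+c}\|Ah\|_Y\Bigr).
\end{align*}
Since $n$ and $M$ were arbitrary, this is \eqref{eq:vi}.

The function $\varphi$ is an infimum of nonnegative affine functions on
$[0,\infty)$. Hence it is finite and concave, and thus continuous on
$(0,\infty)$. Items (i) and (ii) give
$1\le\|A^\ast\eta^\dagger\|_\infty\le\|A\|\gamma_n$, so all these affine
functions have slope at least $1/\|A\|$. Therefore
$$\varphi(t)\ge\varphi(s)+\frac{t-s}{\|A\|}>\varphi(s)\qquad\text{for }t>s\ge0.$$
Finally, the choice $M=\{1,\ldots,n\}$ shows
$$0\le\varphi(0)\le\lim_{t\downarrow0}\varphi(t)\le2\sum_{k>n}|\xdag_k|
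\qquad\text{for all }n\in\N,$$
so $\varphi$ vanishes and is continuous at zero.
\end{proof}

\begin{remark}\label{rm:weaker}
The bound in \eqref{eq:vk} explains the value of $\beta$. Outside $M$ the
sequence $A^\ast\eta^\dagger$ leaves a margin of $1-c$ in the unit ball of
$\ell^\infty(\N)$, and the sequence $\sigma(h)-A^\ast\eta$, which has to fit
into this margin after scaling, has size at most $1+c$. In particular, $c<1$
matters only for the patterns $P_M\sigma(\xdag)$. If all other patterns satisfy
(iii) merely with some constant $C\in[c,\infty)$ in place of $c$, then the same
proof gives \eqref{eq:vi} with $\beta=\frac{1-c}{1+C}$ and with
$\frac{1+\beta}{2}$ in place of $\frac1{1+c}$ in \eqref{eq:phi}.
\end{remark}

\section{Relation to earlier proofs}\label{sc:earlier}

The earlier proofs of \eqref{eq:vi} and of its finite-dimensional counterparts
have three steps. First, one splits $x$, $\xdag$ and $h$ along $M$ and applies
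a different triangle inequality to each of the two parts, which gives
\begin{equation}\label{eq:split}
\|h\|_1\le\|x\|_1-\|\xdag\|_1+2\|(I-P_M)\xdag\|_1+2\|P_Mh\|_1
\end{equation}
(cf.~\cite[Lemma~5.1]{BurFleHof13} and \cite[Lemma~4.15]{FouRau13}). Second,
the source element for the signs of $h$ yields the robust null space property
\begin{equation}\label{eq:nsp}
\|P_Mh\|_1\le c\|(I-P_M)h\|_1+\gamma_n\|Ah\|_Y,
\end{equation}
which in \cite[Theorem~4.20]{FouRau13} is the hypothesis. Third, the partial
norms of $h$ are eliminated. The shortest arrangement we know is that of
\cite[proof of Theorem~3]{JudNem11}, where \eqref{eq:nsp} is used in the form
$(1+c)\|P_Mh\|_1\le c\|h\|_1+\gamma_n\|Ah\|_Y$, inserted into \eqref{eq:split},
and the resulting multiple of $\|h\|_1$ is absorbed on the left. The proofs of
\cite[Theorem~3.6]{FleHeg15}, \cite[Theorem~2.2]{FHV16} and
\cite[Corollary~11]{FleGer18} work instead with a $\beta$-weighted version of
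\eqref{eq:split} and tune $\beta$ so that the unwanted terms cancel.

These steps are elementary, but none of them is needed in
Section~\ref{sc:main}. The quantities $\|P_Mh\|_1$ and $\|(I-P_M)h\|_1$ never
occur there, so there is nothing to eliminate. At the price of invoking the
assumption a second time, the work reduces to reading off \eqref{eq:vk} and
bounding the three terms of one identity.

Each of the two source elements is known on its own. The element $\eta$ is the
one used in \cite{FHV16}, up to the treatment of zeros. The element
$\eta^\dagger$ is the classical dual certificate of sparse recovery
(cf.~\cite{Fuchs04,GraHalSch11}, and \cite[Section~3]{HueRauStr14} for
non-sparse vectors). There it is used through the subgradient inequality to
bound the error outside $M$, while an injectivity condition bounds the error on
$M$. It is also a familiar principle that linear growth of a convex function
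can be expressed by an inclusion for its subdifferential
(cf.~\cite{BurFer93}). What we have not seen elsewhere is the combination
\eqref{eq:v}, which produces the whole norm $\|h\|_1$ at once.

As for the rate function, our arguments for concavity and continuity are
essentially those of \cite{FHV16}. Strict monotonicity is proved there, and in
\cite[Proposition~3.1]{HohMil19}, by showing that the infimum over $n$ is
attained, which requires information on the growth of $\gamma_n$. The uniform
lower bound on the slopes makes attainment irrelevant. Boundedness of $A^\ast$
was already invoked in \cite[Remark~2.3]{FHV16}, but only to obtain strict
monotonicity near zero.

\section{Example for sharpness}\label{sc:example}

The following example plays no role in the proof. It shows that for every $c$
the inequality of Theorem~\ref{th:vi} can be an equality at some $x\neq\xdag$.
We write $e^{(k)}$ for the $k$th unit sequence.

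\begin{example}[Two nearly parallel columns]
Let $c\in[0,1)$, $\varepsilon>0$, $Y=\ell^\infty(\N)$,
$\M_n=\{\{1,\ldots,n\}\}$ and
$$Ax:=(x_1+cx_2,\ \varepsilon x_2,\ x_3,\ x_4,\ \ldots).$$
This operator is bounded and injective. A finitely supported sequence $\eta$
defines an element of $Y^\ast$ of norm $\|\eta\|_1$, and
$$A^\ast\eta=(\eta_1,\ c\eta_1+\varepsilon\eta_2,\ \eta_3,\ \eta_4,\ \ldots).$$
For $n=1$ we take $\eta=\xi$. For $n\ge2$ we take
$\eta=(\xi_1,\frac{\xi_2-c\xi_1}{\varepsilon},\xi_3,\xi_4,\ldots)$, so that
$A^\ast\eta=\xi$. Thus Assumption~\ref{as:source} holds with $\gamma_1=1$ and
$\gamma_n=n-1+\frac{1+c}{\varepsilon}$ for $n\ge2$.

Now let $\xdag=(c+\varepsilon)e^{(1)}$ and $x=e^{(2)}$. Then
$\varphi(t)=\frac{2t}{1+c}$ and $Ax-A\xdag=(-\varepsilon,\varepsilon,0,\ldots)$,
so \eqref{eq:vi} reads
$$\beta(1+c+\varepsilon)\le1-c-\varepsilon+\frac{2\varepsilon}{1+c}.$$
For $\beta=\frac{1-c}{1+c}$ both sides equal $1-c+\beta\varepsilon$. Letting
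$\varepsilon\to0$, we see that Theorem~\ref{th:vi} fails for every larger
$\beta$, even if $\varphi$ is multiplied by a constant depending only on $c$.
\end{example}

\section{Outlook}\label{sc:outlook}

The rate obtained from Theorem~\ref{th:vi} depends on the growth of the
constants $\gamma_n$, and these depend on how small the bound in (iii) is
required to be (cf.~\cite[Section~5]{FleGer18}). By Remark~\ref{rm:weaker}, a
bound below one is needed for only one sign pattern on each index set. We leave
open whether, for operators of practical interest, this freedom allows more
slowly growing $\gamma_n$ and hence better rates for solutions with known
signs, such as nonnegative ones.

\end{document}
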